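# A Short Proof of the Precise Minimax Regret for Logistic Regression with Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacquet, Shamir and Szpankowski (2021) found that the maximal minimax regret of $d$-dimensional logistic regression, over $T$ rounds with $N$ distinct feature vectors from a finite alphabet, is

$$\frac d2\log\frac{T}{2\pi}+C_d+O(N/\sqrt T),$$

where $C_d$ is the logarithm of a Fisher information integral. We give a short, self-contained proof. We write each maximized likelihood as an integral of the likelihood over a unit ball, and then use the fact that probabilities sum to one. The label sequences for which this fails are bounded by the same problem in dimension $d-1$.

The remainder we obtain is $O(1/\sqrt T)$ for every fixed alphabet, and also for growing $N$ when the features remain well conditioned. Two appendices treat arbitrary growing alphabets. There the formula holds with an absolute constant for $d=1$, and it can fail in higher dimensions even when $N=o(\sqrt T)$.

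## 1. Introduction

In online logistic regression, a learner assigns probabilities to binary labels over $T$ rounds and pays logarithmic loss. Its regret is the amount by which this loss exceeds that of the best fixed weight vector. For a given feature sequence, the smallest regret that can be guaranteed against all label sequences is the *maximal minimax regret*. By Shtarkov (1987), it is the logarithm of the sum of the maximized likelihoods.

Jacquet et al. (2021, Theorem 1) evaluated this sum for categorical features. They approximate $N$ binomial laws by normal ones and replace an $N$-dimensional sum by an integral. They then slice its domain into subspaces of codimension $d$, integrate a Gaussian over each slice, and compute the thickness of the slices. The normal approximation loses accuracy at large weights, a region that their argument does not estimate separately.

In this paper we prove their theorem by working only in the $d$-dimensional weight space. We need no counting of label sequences, no limit theorem, no Euler–Maclaurin formula and no slicing. The tools are Taylor's formula, Markov's inequality and the Cauchy–Binet formula. Section 4 contains the whole proof, including the estimate at large weights. The appendices are not used in it.

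We now review earlier work and identify the ideas we borrow, beginning with information theory. Expansions of this form go back to Clarke and Barron (1990) and Rissanen (1996), under regularity conditions that keep the parameter away from the boundary. Xie and Barron (2000) treated the whole probability simplex. Closest to our method is Takeuchi and Barron (2024, Lemma 1). They restrict the Jeffreys mixture to a neighborhood of the maximum likelihood estimate and exchange the order of integration to obtain a lower bound. For exponential families, their matching upper bounds concern compact parameter sets, or the whole parameter space in dimension one. We use the same restricted mixture in both directions, with an error term that can be integrated over all of $\mathbb R^d$.

On the logistic regression side, the comparison of Hessians at nearby weights, and its use to locate the maximizer, come from Bach (2010); see also Ostrovskii and Bach (2021). Dowty (2014) bounded the Jeffreys integral by the Cauchy–Binet formula, and the first half of Lemma 6 is his argument. Precise asymptotics for non-categorical features appear in Jacquet et al. (2022) and, through Fourier analysis, in Drmota et al. (2025, 2026). Qian et al. (2024) and Chardon et al. (2026) give regret bounds of order $d\log T$ for arbitrary features.

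## 2. Problem Formulation and Notation

The features $x_1,\dots,x_T\in\mathbb R^d$ take $N$ distinct values $a_1,\dots,a_N$, and $a_j$ occurs in $T_j=\alpha_jT\ge1$ rounds. We write $|\cdot|$ for the Euclidean norm and $\tau$ for transposition, and set

$$p(s)=(1+e^{-s})^{-1},\qquad q=1-p,\qquad g=pq .$$

Under weights $w\in\mathbb R^d$, a label sequence $y\in\{-1,1\}^T$ has probability $P(y|w)=\prod_t p(y_t\langle x_t,w\rangle)$. Let $\hat P(y)=\sup_wP(y|w)$. The maximal minimax regret is

$$r^*(x^T)=\min_Q\max_y\log\frac{\hat P(y)}{Q(y)}=\log S,\qquad S=\sum_y\hat P(y). \tag{1}$$

Indeed, $Q=\hat P/S$ attains this value, and no distribution exceeds $\hat P/S$ at every $y$. We call $S$ the *Shtarkov sum*.

The Fisher information matrix is

$$B(w)=\sum_{t=1}^Tg(\langle x_t,w\rangle)\,x_tx_t^\tau=T\tilde B(w),\qquad \tilde B(w)=\sum_{j=1}^N\alpha_j\,g(\langle a_j,w\rangle)\,a_ja_j^\tau .$$

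For every $y$, the Hessian of $\log P(y|w)$ is $-B(w)$. The gradient is

$$\xi=\sum_t\big(\mathbf 1\{y_t=1\}-p(\langle x_t,w\rangle)\big)x_t ,$$

which has mean zero and covariance $B(w)$ under $P(\cdot|w)$. We define the *Jeffreys density* and the *Jeffreys integral* by

$$\rho(w)=(2\pi)^{-d/2}\sqrt{\det B(w)},\qquad J=\int_{\mathbb R^d}\rho(w)\,dw . \tag{2}$$

We assume that the features span $\mathbb R^d$, since otherwise $J=0$ and $C_d$ is undefined. The log-likelihood is then strictly concave, so it has at most one maximizer, denoted $\hat w=\hat w(y)$. Let $M$ be the smallest number of rounds whose features lie outside a hyperplane through the origin. Clearly $M\ge T\min_j\alpha_j$.

For $0<\delta\le1$, we call the features *$\delta$-regular* if $|x_t|\le1$ for all $t$, and every linearly independent family $b_1,\dots,b_r$ of features satisfies

$$|c_1b_1+\dots+c_rb_r|\ge\delta|c|\qquad\text{for all }c\in\mathbb R^r. \tag{3}$$

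Multiplying all features by a common nonzero factor changes neither $S$ nor $J$. After such a rescaling, features with entries in a finite alphabet $\mathcal A$ are always $\delta$-regular for some $\delta=\delta(d,\mathcal A)$, because $\mathcal A^d$ contains only finitely many independent families.

## 3. Main Results

We aim to show that $S$ is close to $J$. Laplace's method gives $\hat P(y)\approx\int P(y|w)\rho(w)\,dw$ for most sequences $y$, and the sum of these integrals over all $y$ is exactly $J$. The next section turns this observation into the following theorem.

**Theorem 1** *If the features are $\delta$-regular and span $\mathbb R^d$, then $J<\infty$ and, for all $N$ and $T$,*

$$\left|\frac SJ-1\right|\le\frac{C(d,\delta)}{\sqrt M}. \tag{4}$$

*In particular, let $a_1,\dots,a_N\in\mathcal A^d$ for a finite alphabet $\mathcal A$, and let $M\ge cT$ with $c>0$ (one may take $c=\min_j\alpha_j$). Then, as $T\to\infty$,*

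$$r^*(x^T)=\frac d2\log T-\frac d2\log2\pi+\log\int_{\mathbb R^d}\sqrt{\det\tilde B(w)}\,dw+O(1/\sqrt T), \tag{5}$$

*where the implied constant depends only on $d$, $\mathcal A$ and $c$.*

Formula (5) is Theorem 1 of Jacquet et al. (2021), with $O(1/\sqrt T)$ in place of $O(N/\sqrt T)$. This order is optimal. For $N=d=1$ and $\ell$ rounds we have $J=\sqrt{\pi\ell/2}$, while Szpankowski (1998) shows that the Shtarkov sum is

$$s_\ell=\sum_{i=0}^{\ell}\binom \ell i\Big(\frac i\ell\Big)^i\Big(1-\frac i\ell\Big)^{\ell-i}=\sqrt{\pi\ell/2}+\frac23+o(1). \tag{6}$$

**Large $N$.** The original statement allows $N=o(\sqrt T)$ and does not specify what its implied constant depends on. Over a fixed alphabet we have $N\le|\mathcal A|^d$, and (5) applies. Since the constant in (4) does not involve $N$, the expansion also holds for growing $N$ whenever $\delta$ and $c$ stay bounded below. For example, the features may be arbitrary multiples, by factors in $[1/2,1]$, of vectors from a fixed finite set.

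One may ask whether the remainder is $O(N/\sqrt T)$ with a constant depending on $d$ alone. This is true for $d=1$ and false for every $d\ge2$, as we explain next.

**Special case: $d=1$.** The following is proved in Appendix A.

**Theorem 2** *Let $d=1$, and let $a_1,\dots,a_N$ be any nonzero reals. Then $|S/J-1|\le CN/\sqrt T$ for an absolute constant $C$.*

**Higher dimensions.** Let $d\ge2$, and take the standard basis vectors as features, with $T_1=1$ and all other $T_j\to\infty$. Both $S$ and $J$ factor over the coordinates. Since $s_1=2$, (6) gives $S/J\to\sqrt{8/\pi}\ne1$. Thus a condition such as $M\ge cT$ is needed. The dependence on the alphabet cannot be dropped either, as Appendix B shows.

**Proposition 3** *Let $d=3$ and fix $\ell_0\ge1$. There are sequences of integer features with $T\to\infty$, $N=o(\sqrt T)$, $M\ge T/3$ and all $T_j\ge\ell_0$, for which $\limsup S/J<1$.*

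For $d\ge2$, we do not attempt to classify the growing alphabets with $\delta\to0$ for which the expansion remains valid.

## 4. Analysis

We now prove Theorem 1. Throughout this section, implied constants depend only on $d$ and $\delta$. We delete any rounds with $x_t=0$, which leaves $S$, $J$ and $M$ unchanged. Then $\delta\le|x_t|\le1$ for all $t$.

Let $\lambda(w)$ be the smallest eigenvalue of $B(w)$, and put

$$\varepsilon(w)=\min\{1,1/\lambda(w)\}.$$

From $g'=(1-2p)g$, $g''=(1-6g)g$ and $g(s)=e^{-|s|}/(1+e^{-|s|})^2$ we get

$$|g'|\le g,\qquad|g''|\le g,\qquad\tfrac14e^{-|s|}\le g(s)\le e^{-|s|}. \tag{7}$$

The first inequality implies, in the positive semidefinite order,

$$e^{-1}B(w)\preceq B(w+h)\preceq eB(w)\qquad\text{for }|h|\le1. \tag{8}$$

### 4.1. Estimates on a Unit Ball

**Lemma 4** *If $\hat w=\hat w(y)$ exists, then*

$$\int_{|w-\hat w|\le1}P(y|w)\rho(w)\,dw=\hat P(y)\,\big(1+O(1/\lambda(\hat w))\big).$$

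**Proof.** Let $A=B(\hat w)^{-1/2}$, and define

$$D(h)=AB(\hat w+h)A,\qquad \bar D(h)=2\int_0^1(1-s)D(sh)\,ds,$$

$$f(h,z)=\sqrt{\det D(h)}\;e^{-z^\tau\bar D(h)z/2}.$$

Substitute $w=\hat w+Az$, and apply Taylor's formula with integral remainder to $\log P(y|\cdot)$ at its critical point $\hat w$. The integral in the lemma becomes

$$\hat P(y)\,(2\pi)^{-d/2}\int_{|Az|\le1}f(Az,z)\,dz .$$

For $|h|\le1$, the eigenvalues of $D(h)$ lie in $[1/e,e]$ by (8). By (7), its first two derivatives along any unit vector lie between $-D(h)$ and $D(h)$, so they have norm at most $e$. These numerical bounds carry over to $\bar D$. Expanding in $h$ with $z$ fixed therefore gives

$$f(h,z)=e^{-|z|^2/2}+\langle\nabla_hf(0,z),h\rangle+O\Big(|h|^2(1+|z|^4)\,e^{-|z|^2/(2e)}\Big).$$

Now put $h=Az$, so that $|h|^2\le|z|^2/\lambda(\hat w)$, and integrate over $|Az|\le1$. The first term gives $(2\pi)^{d/2}(1+O(1/\lambda(\hat w)))$ by Markov's inequality. The second term is odd in $z$, because $f(h,\cdot)$ is even, so it gives zero. The third gives $O(1/\lambda(\hat w))$. ∎

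**Lemma 5** *Let $y$ be drawn from $P(\cdot|w)$. With probability at least $1-4e^2d/\lambda(w)$, the maximizer $\hat w(y)$ exists and $|\hat w(y)-w|\le1$.*

**Proof.** Write $B=B(w)$. Since $\mathbf E|B^{-1/2}\xi|^2=d$, Markov's inequality gives $|B^{-1/2}\xi|<\sqrt{\lambda(w)}/(2e)$ with the stated probability. On this event, (8) shows that for every unit vector $h$,

$$\log\frac{P(y|w+h)}{P(y|w)}\le\langle\xi,h\rangle-\frac{h^\tau Bh}{2e}\le|B^{1/2}h|\left(|B^{-1/2}\xi|-\frac{\sqrt{\lambda(w)}}{2e}\right)<0 .$$

Hence the log-likelihood has a local maximum inside the unit ball around $w$. By concavity, this maximum is global. ∎

### 4.2. Weights with Small Fisher Information

We group parallel features. Let the unit vectors $u_1,\dots,u_n$ span the distinct lines through the origin that contain features, and let $R_i$ be the set of rounds on line $i$. Independent families of the $u_i$ also satisfy (3). In particular, distinct $u_i$ are at distance at least $\delta$, so $n=O(1)$. We have

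$$B(w)=\sum_{i=1}^nv_i(\langle u_i,w\rangle)\,u_iu_i^\tau,\qquad v_i(s)=\sum_{t\in R_i}|x_t|^2g(|x_t|s).$$

Each $v_i$ is even and decreases to zero on $[0,\infty)$.

Call $F\subseteq\{1,\dots,n\}$ a *basis* if $(u_i)_{i\in F}$ is a basis of $\mathbb R^d$. By (3), the square matrix $U_F$ with these columns has all singular values at least $\delta$. Therefore

$$\lambda(w)\ge\delta^2\min_{i\in F}v_i(\langle u_i,w\rangle)\qquad\text{for every basis }F. \tag{9}$$

Let $V_r$ be the maximum of $\prod_{i\in F}|R_i|^{1/2}$ over independent families $(u_i)_{i\in F}$ of size $r$, with $V_0=1$.

**Lemma 6** *We have $J=\Theta(V_d)$ and $\int\varepsilon(w)\rho(w)\,dw=O(V_{d-1})$.*

**Proof.** We first show that

$$\int_{\mathbb R}\sqrt{v_i}\,ds=\Theta(|R_i|^{1/2}),\qquad\int_{\mathbb R}\min\{v_i,1/v_i\}^{1/2}\,ds\le\frac{16}\delta. \tag{10}$$

The first estimate holds because $\frac14\delta^2e^{-|s|}\le v_i(s)/|R_i|\le e^{-\delta|s|}$ by (7). For the second, let $s_0\ge0$ be the least number with $v_i(s_0)\le1$. By (7), $v_i(s')\le4e^{-\delta(s'-s)}v_i(s)$ whenever $0\le s\le s'$. Applying this on either side of $s_0$ gives $\min\{v_i(s),1/v_i(s)\}\le4e^{-\delta|s-s_0|}$ for $s\ge0$, which proves (10).

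By the Cauchy–Binet formula, $\det B=\sum_F\rho_F^2$, where $F$ runs over the $O(1)$ bases and

$$\rho_F(w)=|\det U_F|\prod_{i\in F}\sqrt{v_i(\langle u_i,w\rangle)} .$$

Thus $\max_F\rho_F\le(2\pi)^{d/2}\rho\le\sum_F\rho_F$. In the coordinates $s_i=\langle u_i,w\rangle$, $i\in F$, the measure $\rho_F\,dw$ is the product $\prod_{i\in F}\sqrt{v_i(s_i)}\,ds_i$. Hence $J=\Theta(V_d)$.

Next, (9) gives $\varepsilon\le\delta^{-2}\sum_{i\in F}\min\{1,1/v_i(s_i)\}$. Integrate each term against the same product measure. One factor is the second integral in (10), and the other $d-1$ factors are of the first kind. Hence $\int\varepsilon\rho_F\,dw=O(V_{d-1})$. ∎

Let $H$ range over the $O(1)$ hyperplanes spanned by $d-1$ of the $u_i$. Denote by $S_H$ the Shtarkov sum of the rounds whose features lie in $H$. For $d=1$, this means $H=\{0\}$ and $S_H=1$.

**Lemma 7** *For any constant $K=K(d,\delta)>0$,*

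$$\sum_y\ \sup_{w:\,\lambda(w)<K}P(y|w)=O\big(\max_HS_H\big).$$

**Proof.** If $\lambda(w)<K$, then by (9) the indices with $v_i(\langle u_i,w\rangle)>K/\delta^2$ contain no basis. The corresponding $u_i$ therefore lie in one hyperplane $H$. Let $\sigma_i\ge0$ be the least number with $v_i(\sigma_i)\le K/\delta^2$. It suffices to fix $H$ and take the supremum over the weights satisfying

$$|\langle u_i,w\rangle|\ge\sigma_i\qquad\text{for all }u_i\notin H .$$

Maximize separately over the rounds in $H$ and over each $R_i$ with $u_i\notin H$. This can only increase the sum, and it makes the sum factor. The rounds in $H$ contribute at most $S_H$.

Now take $u_i\notin H$ and fix the sign of $\langle u_i,w\rangle$. In round $t\in R_i$, the more likely label has probability at most $1$, and the other has probability at most $q(|x_t|\sigma_i)\le2g(|x_t|\sigma_i)$. Allowing for both signs, $R_i$ contributes at most

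$$2\prod_{t\in R_i}\big(1+2g(|x_t|\sigma_i)\big)\le2e^{2v_i(\sigma_i)/\delta^2}\le2e^{2K/\delta^4}=O(1).\qquad∎$$

### 4.3. Completing the Proof of Theorem 1

We prove by induction on $d$ that

$$S=J+O(V_{d-1}). \tag{11}$$

Since $V_{d-1}\le V_d$, this and Lemma 6 also give $S=O(V_d)$.

Choose $K=K(d,\delta)\ge1$ so that the relative error in Lemma 4 is at most $1/2$ when $\lambda(\hat w)\ge K$. Call $y$ *interior* if $\hat w(y)$ exists and $\lambda(\hat w(y))\ge K$.

**Interior sequences.** For such $y$, (8) gives $1/\lambda(\hat w)\le e\,\varepsilon(w)$ when $|w-\hat w|\le1$. Lemma 4 therefore yields

$$\hat P(y)=\int_{|w-\hat w(y)|\le1}P(y|w)\,\big(1+O(\varepsilon(w))\big)\rho(w)\,dw .$$

Summing over $y$ under the integral sign, we obtain

$$\sum_{y\text{ interior}}\hat P(y)=\int_{\mathbb R^d}P\big(y\text{ is interior and }|\hat w(y)-w|\le1\ \big|\ w\big)\,\big(1+O(\varepsilon(w))\big)\rho(w)\,dw .$$

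The probability here is $1-O(\varepsilon(w))$. When $\lambda(w)\ge eK$, this follows from Lemma 5 and (8). Otherwise it is trivial, because $\varepsilon(w)\ge1/(eK)$. By Lemma 6, the interior sequences contribute $J+O(V_{d-1})$.

**The remaining sequences.** If $y$ is not interior, then $\hat P(y)=\sup_{\lambda(w)<K}P(y|w)$. This is clear when $\hat w(y)$ exists. When it does not, a maximizing sequence of weights tends to infinity, and along it $\lambda(w)\le T/|w|^2\to0$, since $s^2g(s)\le1$.

By Lemma 7, these sequences contribute $O(\max_HS_H)$. For $d=1$ this is $O(V_0)$. For $d>1$, the features in $H$ are $\delta$-regular and span $H$, so $S_H=O(V_{d-1})$ by the induction hypothesis. This proves (11).

Finally, take a family attaining $V_{d-1}$. At least $M$ rounds lie outside its span, so some line outside it carries at least $M/n$ rounds. Hence $V_d\ge V_{d-1}\sqrt{M/n}$. Dividing (11) by $J=\Theta(V_d)$ gives (4). Taking logarithms and using (1), (2) and $B=T\tilde B$ gives (5). ∎

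## Appendix A: Arbitrary Alphabets in One Dimension

We prove Theorem 2. All implied constants here are absolute.

Each $P(y|\cdot)$ is log-concave, so its total variation is $2\hat P(y)-P(y|{-\infty})-P(y|{+\infty})$. Its derivative is $\xi P(y|w)$. (For this link between scores and total variation in location families, see Bobkov (2019).) Summing over $y$, and writing $\sigma^2=B(w)$, we get

$$S=1+\frac12\int\mathbf E|\xi|\,dw,\qquad\text{while}\qquad J=\frac12\int\sigma\sqrt{2/\pi}\,dw . \tag{12}$$

Fix $w$. Then $\xi=\sum_ja_j\xi_j$, where the $\xi_j$ are independent centered binomials with variances $v_j=T_jg(a_jw)$. We claim that

$$\mathbf E|\xi|-\sigma\sqrt{2/\pi}=O\Big(\sum_j|a_j|\min\{v_j,1/v_j\}^{1/2}\Big). \tag{13}$$

Deleting the $j$th summand changes each of $\mathbf E|\xi|$ and $\sigma$ by at most $|a_j|\sqrt{v_j}$. We may thus delete all summands with $v_j<1$, and we are done if none remain. Otherwise, relabel and rescale $\xi$ so that $\max_j|a_j|=|a_1|=1$.

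Let $\varphi$ be the characteristic function of $\xi$. The classical identity $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$ gives

$$\mathbf E|\xi|-\sigma\sqrt{2/\pi}=\frac2\pi\int_0^\infty\frac{e^{-\sigma^2u^2/2}-\operatorname{Re}\varphi(u)}{u^2}\,du .$$

Since $|q+pe^{i\theta}|^2=1-2pq(1-\cos\theta)$, we have $|\varphi(u)|\le\exp\big(-\sum_jv_j(1-\cos a_ju)\big)$.

For $u\ge1$, both terms of the numerator have modulus at most $e^{-v_1(1-\cos u)}$. The integral of this function over a period is $O(v_1^{-1/2})$, so the range $u\ge1$ contributes $O(v_1^{-1/2})$.

For $u\le1$, we have $|\varphi(u)|\le e^{-\sigma^2u^2/3}$. The third and fourth absolute moments of a centered Bernoulli variable are at most its variance. Expanding the logarithm of each Bernoulli factor therefore gives

$$\log|\varphi(u)|=-\sigma^2u^2/2+O(\sigma^2u^4),\qquad\arg\varphi(u)=O(\sigma^2u^3).$$

So the numerator is $O\big((\sigma^2u^4+\sigma^4u^6)e^{-\sigma^2u^2/3}\big)$, and this range contributes $O(1/\sigma)=O(v_1^{-1/2})$. This proves (13).

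Substitute $s=a_jw$ and apply (10) with $\delta=1$. Each summand in (13) then has integral at most $16$, so (12) gives $S-J=O(N)$. Finally, as Jacquet et al. (2021) observe, concavity of the square root gives $\sigma\ge\sqrt T\sum_j\alpha_j|a_j|\sqrt{g(a_jw)}$. Since $\int\sqrt g=\pi$, we obtain $J\ge\sqrt{\pi T/2}$, and Theorem 2 follows. ∎

## Appendix B: A Growing Alphabet in Three Dimensions

We prove Proposition 3. By (6), we can fix $\ell\ge\ell_0$ such that $\gamma:=\sqrt{\pi\ell/2}>s_\ell-1$. Let $u=(0,1,-1)^\tau/\sqrt2$ and $\Pi=u^\perp$. Write $S_\Pi$ and $J_\Pi$ for the Shtarkov sum and the Jeffreys integral of the two-dimensional model with weights restricted to $\Pi$.

**Adding a long feature.** Append $\ell$ rounds with feature $Ru$ to any spanning feature sequence. This leaves $S_\Pi$ and $J_\Pi$ unchanged. We claim that the new values $S'$ and $J'$ satisfy

$$\limsup_{R\to\infty}S'\le S+(s_\ell-1)S_\Pi,\qquad\liminf_{R\to\infty}J'\ge J+\gamma J_\Pi . \tag{14}$$

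If $i$ of the new labels equal $1$, the likelihood is multiplied by $(p^iq^{\ell-i})(R\langle u,w\rangle)$. For $0<i<\ell$, this factor tends to zero uniformly outside the slab $|\langle u,w\rangle|\le R^{-1/2}$. Since $P(y|\cdot)$ is Lipschitz, these extensions of $y$ contribute at most $(s_\ell-2)\sup_\Pi P(y|\cdot)$ in the limit.

Similarly, the extensions with $i=0$ and $i=\ell$ contribute at most the suprema of $P(y|\cdot)$ over the two closed half-spaces bounded by $\Pi$. The larger supremum is $\hat P(y)$. By log-concavity, the smaller is at most $\sup_\Pi P(y|\cdot)$. Summing over $y$ proves the first inequality.

The new Fisher determinant is

$$\det B(w)+\ell R^2g(R\langle u,w\rangle)\det B_\Pi(w),$$

where $B_\Pi(w)$ is the restriction of the quadratic form $B(w)$ to $\Pi$. Keep only the first term outside the slab and only the second inside it. Substitute $s=R\langle u,w\rangle$ inside the slab. Fatou's lemma and $\int\sqrt g=\pi$ then give the second inequality in (14).

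**The starting sequence.** Let $n\ge2$. Use each vector $(1,j,0)^\tau$, $1\le j\le n$, in $m$ rounds, and use $(0,0,1)^\tau$ in $nm$ rounds. A plane through the origin that contains $(0,0,1)^\tau$ contains at most one of the other vectors, so $M\ge(n-1)m$. By homogeneity, $J/J_\Pi=\kappa_n\sqrt m$ with $\kappa_n>0$ independent of $m$. We show that $\kappa_n=O(\log n)$.

Put $\theta_j=w_1+jw_2$. In the coordinates $(w_1,w_2)$ on $\Pi$, the Cauchy–Binet formula shows that the Fisher determinant is at least $nm^2g(\theta_j)g(w_2)$ for each $j$. The $n$ regions $\{2<w_2<3,\ |\theta_j|<1\}$ are disjoint and have area $2$. Hence $J_\Pi=\Omega(n^{3/2}m)$.

For the full model, the same formula gives

$$J=\sqrt{\frac{\pi nm}2}\cdot\frac m{2\pi}\int_{\mathbb R^2}\sqrt\Delta\,dw_1dw_2,\qquad\Delta=\sum_{i<j}(j-i)^2g(\theta_i)g(\theta_j).$$

Let $b=|w_2|$, $\mu=\min_j|\theta_j|$ and $\nu=\min\{n,1+1/b\}$. Since $2(|\theta_i|+|\theta_j|)\ge(j-i)b+|\theta_i|+\mu$, (7) yields

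$$\Delta\le e^{-\mu/2}\sum_{i=1}^ne^{-|\theta_i|/2}\sum_{r=1}^nr^2e^{-rb/2}=O\big(\nu^4e^{-\mu/2-b/4}\big).$$

Also $\int e^{-\mu/4}dw_1\le nb+8$. Splitting the remaining integral at $b=1/n$ and $b=1$, we find

$$\int_{\mathbb R^2}\sqrt\Delta\,dw_1dw_2=O\Big(\int_0^\infty\nu^2(nb+8)e^{-b/8}\,db\Big)=O(n\log n).$$

Thus $J=O((nm)^{3/2}\log n)$, and so $\kappa_n=O(\log n)$.

**The final sequence.** Apply (14) successively $k=\lceil\kappa_n\sqrt m\,\rceil$ times, with distinct and sufficiently large $R\in\sqrt2\,\mathbb N$. The resulting integer features satisfy

$$\frac{S'}{J'}\le\frac{S+k(s_\ell-1)S_\Pi+1}{J+k\gamma J_\Pi-1},$$

where the right side refers to the starting sequence.

Fix $n$ and let $m\to\infty$. Theorem 1 gives $S\sim J$ and $S_\Pi\sim J_\Pi$, and $kJ_\Pi\sim J$ by the choice of $k$. The right side therefore tends to $s_\ell/(1+\gamma)<1$. Choose $m\ge n^2$ so that it is within $1/n$ of this limit, and let $n\to\infty$. Since $T=2nm+k\ell$ and $N=n+1+k$, we have

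$$N/\sqrt T=O(\log n/\sqrt n)\to0 .$$

For large $n$ we also have $M\ge(n-1)m\ge T/3$ and all $T_j\ge\ell_0$. ∎
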